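# A Global Linear Rate for Convex Separable Programs, Governed by the Number of Constraints

Claude

*Autonomous unpublished manuscript*

We give a deterministic path-following algorithm for programs over a box in $n$ variables whose objective and $m$ constraints are sums of bounded convex functions of one variable. It uses only function values, and needs neither smoothness nor barriers for the functions. An iteration consists of one-dimensional quadratures and one Newton step. It divides a bound on the duality gap by $1+\delta/\sqrt m$, where $1/\delta=O(\log^7(8mn))$. The output is feasible and optimal to a prescribed tolerance. We also show that the smoothness condition of Monteiro and Adler is necessary for their own step to remain centered.

## 1. Introduction

Monteiro and Adler [11] minimize $\sum_j\psi_j(x_j)$ subject to $Ax=b$, $x\ge0$, by a method that gains a factor $1-\delta/\sqrt n$ per Newton step. Their costs belong to a class $\Upsilon$ of $C^3$ functions satisfying

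$$t|\psi'''(t)|\le M\max\{(t/t')^p,(t'/t)^p\}\,\psi''(t')\qquad(t,t'>0),\tag{1.1}$$

and $\delta$ deteriorates as $M$ and $p$ grow. They end by suggesting that a larger class might admit such a rate, and they note that they cannot guarantee it under nonlinear constraints.

Their hypothesis has two parts, separability and (1.1). We ask what rate separability guarantees by itself, when the constraints too may be separable and convex. We find that the rate need not depend on the functions, and that it depends on $n$ only through a logarithm.

**THEOREM 1.1.** *Let $m\ge1$ and $\Psi_i(x)=\sum_{j=1}^n\psi_{ij}(x_j)$ for $i=0,\dots,m$, where each $\psi_{ij}:[0,1]\to[-B,B]$ is convex. Suppose that*

$$(\tilde P)\qquad \min\ \Psi_0(x)\quad\text{s.t.}\quad\Psi_i(x)\le0\ \ (i=1,\dots,m),\quad x\in[0,1]^n$$

*is feasible, with optimal value $\Psi^*$. Given $B$ and $0<\epsilon\le B$, a deterministic algorithm finds $x\in[0,1]^n$ with $\Psi_0(x)\le\Psi^*+\epsilon$ and $\Psi_i(x)\le\epsilon$ for $i\ge1$ in*

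$$O\big(\sqrt m\,\log^7(8mn)\,\log(2mnB/\epsilon)\big)$$

*iterations. An iteration solves one linear system of order $n+m+2$. Its number of function evaluations and real operations (including $\exp$ and $\log$) is polynomial in $m$, $n$ and $\log(2B/\epsilon)$.*

Condition (1.1) was generalized by Zhu [16], and conditions of this kind were later absorbed into the theory of self-concordance [7], [13]. That theory handles an arbitrary convex function of one variable through a barrier for its epigraph. The iteration count is then of order $\sqrt n\log(1/\epsilon)$ for linear constraints, and $\sqrt{mn}\log(1/\epsilon)$ for $(\tilde P)$. The convex flow algorithm of [4] also assumes such barriers. For linear constraints, [6] and [9] reduce the problem to a sequence of linear programs.

A count of order $\sqrt m$ has been available in two ways.

- Lee and Sidford [10] obtain it, up to logarithms, for linear programs with bounded variables; see also [2], and [15] for a semidefinite analogue. This covers piecewise linear data, but the number of pieces enters both the iteration count and the cost of an iteration. Uniform approximation of a convex function can require a number of pieces of order $\epsilon^{-1/2}$.
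- One can use the universal or entropic barrier [13], [3], [5] of a convex set in the space of constraint values. This requires integration in dimension about $m$, for instance by random walks [1].

To our knowledge, Theorem 1.1 is the first bound of order $\sqrt m\log(1/\epsilon)$, up to logarithms of the dimensions, for general separable convex data with deterministic polynomial-time iterations. This is so even for linear constraints and costs in $\Upsilon$. The claim concerns the number of Newton steps, not the total arithmetic work.

We smooth the Lagrangian one variable at a time, as in [12], using the exponential families of [3]. Each variable has its own weight, chosen by a leverage score equation. The form of this equation, and the mixed norm in which we analyze it, come from [10] and [2]. The new ingredient is to measure the scale of a variable by the entropy of its distribution. A sharp variance inequality for log-concave densities [8] then makes the coupled equations for multipliers and weights well conditioned.

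The problem and the path are introduced in §2, and the algorithm is stated in §3. Convergence is proved in §4. In §5 we construct a starting point and deduce Theorem 1.1. Some remarks follow in §6.

## 2. The problem and some background

We first show that the step of [11] cannot remain centered on a larger class of $C^3$ costs. The following proposition uses the notation of that paper.

**PROPOSITION 2.1.** *Let $\psi$ be convex and $C^3$ on $(0,\infty)$, and let $\theta,\delta\in(0,1)$. Consider the problems $\min\{\psi(x_1)+cx_1: x_1+x_2=b,\ x\ge0\}$. Suppose that from every central point of every such problem, with parameter $\mu$, one iteration of [11, Algorithm 3.3] gives a point that is $\theta$-centered for $\hat\mu=(1-\delta/\sqrt2)\mu$. Then (1.1) holds with $M=p=16\theta/\delta^2$.*

PROOF. Fix $t$ with $\psi''(t)>0$, and put $\gamma=\delta/\sqrt2$. For small $\kappa>0$, choose $b$ and $c$ so that $(t,\kappa)$ is central for $\mu=\psi''(t)\kappa^2$. With $d=\Delta x_1$, the Newton equations [11, (3.1)] give

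$$\Delta z_1=\gamma\mu/t-\mu d/t^2,\qquad d\,(2+\kappa^2/t^2)=\gamma\kappa(\kappa/t-1).$$

By [11, (4.1)],

$$\hat x_1\hat z_1-\hat\mu=d\,\Delta z_1+(t-d)[\psi'(t-d)-\psi'(t)+\psi''(t)d].$$

Divided by $\mu$, this tends to $\gamma^2t\psi'''(t)/(8\psi''(t))$ as $\kappa\to0$. Hence $t|\psi'''(t)|\le M\psi''(t)$. The same inequality holds at a zero of $\psi''$, since such a point minimizes $\psi''$. Gronwall's inequality gives $\psi''(t)\le\max\{t/t',t'/t\}^M\psi''(t')$, and (1.1) follows. ∎

Until §5 we work with the problem

$$(P)\qquad\min_{x\in[0,1]^n}\ \max_{1\le i\le m}\Psi_i(x),\qquad \Psi_i(x)=\sum_{j=1}^n\psi_{ij}(x_j),$$

whose optimal value we denote by $\gamma^*$.

**ASSUMPTION 2.2.** Each $\psi_{ij}:[0,1]\to[-B,B]$ is convex and has Lipschitz constant at most $B$.

Write $\psi_j=(\psi_{1j},\dots,\psi_{mj})^T$, and let $\mathbf 1$ be the vector of ones. Quotients of vectors are componentwise, and $Y=\operatorname{diag}(y)$, $W=\operatorname{diag}(w)$. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

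Fix a variable and omit its index $j$. For $u\in\mathbf R^m$ with $u>0$, let $t$ be random on $[0,1]$ with density proportional to $\exp(-u^T\psi(t))$. Define

$$\begin{aligned}
\bar\psi(u)&=\mathbb E\psi, & S(u)&=u^T\bar\psi(u)+\log\int_0^1e^{-u^T\psi(t)}dt,\\
a(u)&=\operatorname{Cov}(\psi,t)/\operatorname{Var}t,\quad & v(u)&=e^{S(u)}a(u).
\end{aligned}\tag{2.1}$$

Thus $S$ is the entropy, and $a$ is the vector of least squares slopes. The derivatives of $\bar\psi$ and $S$ in a direction $\eta$ are

$$d\bar\psi=-\operatorname{Cov}(\psi,\eta^T\psi),\qquad dS=-\operatorname{Cov}(u^T\psi,\eta^T\psi).\tag{2.2}$$

Let $t^*$ minimize $u^T\psi$, and set

$$q(t)=u^T(\psi(t)-\psi(t^*)),\qquad Z=\int_0^1e^{-q}dt,\qquad\tau=(t-t^*)/Z.$$

For $\xi\in\mathbf C^m$ put

$$D(\xi)=\big(\mathbb E|\xi^T(\psi-\bar\psi)|^2\big)^{1/2},\qquad N(\xi)=|\xi^Tv|+\|\xi/u\|_\infty.$$

**LEMMA 2.3.** *The following statements hold.*

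(a) *$\psi(t)=\psi(t^*)+(t-t^*)g+s(t)$ for some $g\in\mathbf R^m$. The components of $s$ are convex, nonnegative and zero at $t^*$, and $u^Ts=q$.*

(b) *$|\tau|\le1+q$, $\ \operatorname{Var}\tau\ge1/12$, $\ \mathbb Ee^{q/2}\le2$, and $Z\le e^S\le4Z$.*

(c) *$\operatorname{Var}q\le1$.*

(d) *$|\xi^Tv|\le CD(\xi)$, $\ Z|\xi^Tg|\le CN(\xi)$, and*

$$|\xi^T(\psi(t)-\psi(t^*))|\le CN(\xi)(1+q(t)).$$

*In particular $D\le CN$, $D(u)\le1$ and $N(u)\le C$.*

PROOF. (a) Extend the components of $\psi$ by $+\infty$ outside $[0,1]$. The sum rule for subdifferentials gives subgradients $g_i$ at $t^*$ with $u^Tg=0$.

(b) By convexity,

$$Z\ge|t-t^*|\int_0^1e^{-rq(t)}dr\ge\frac{|t-t^*|}{1+q(t)}.$$

The density of $\tau$ is at most $1$, so its variance is at least $1/12$. From $q((t+t^*)/2)\le q(t)/2$ we get $\int e^{-q/2}\le2Z$. Finally $S=\mathbb Eq+\log Z$, and $0\le\mathbb Eq\le\log4$ by Jensen's inequality.

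(c) This inequality is due to Nguyen and to Wang; we recall the argument of [8]. The function $\beta q(r/\beta)$ is jointly convex, and marginals of log-concave functions are log-concave [14]. Therefore

$$\int_0^\beta e^{-\beta q(r/\beta)}dr=\beta\int_0^1e^{-\beta q}dt$$

is log-concave in $\beta>0$. The second derivative of its logarithm at $\beta=1$ is $\operatorname{Var}q-1$.

(d) The first bound follows from (b) and the Cauchy–Schwarz inequality. By (a), $|\xi^Ts|\le\|\xi/u\|_\infty q$. Hence

$$|\xi^Tv-e^S\xi^Tg|=e^S|\operatorname{Cov}(\xi^Ts,t)|/\operatorname{Var}t\le C\|\xi/u\|_\infty,$$

which gives the second bound. The rest follows from (a)–(c). ∎

We now define the path. Put $\ell=\log(8mn)$ and $\alpha=1/\ell$, and let $K\ge4$. Given multipliers $y\in\mathbf R^m$ and weights $w\in\mathbf R^n$, all positive, evaluate the quantities above for variable $j$ at $u_j=y/w_j$. Set

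$$G=KY^{-2}+\sum_j\frac{\operatorname{Cov}(\psi_j,\psi_j)}{w_j},\qquad H=KY^{-2}+\sum_j\frac{v_jv_j^T}{w_j^{1+\alpha}},\qquad\sigma_j=\frac{v_j^TH^{-1}v_j}{w_j^{1+\alpha}}.$$

The leverage scores $\sigma_j$ satisfy $0\le\sigma_j\le1$ and $\sum_j\sigma_j\le m$. Let $R=(F,Q)$, where

$$F=\sum_j\bar\psi_j(u_j)+KY^{-1}\mathbf 1,\qquad Q_j=\frac{\sigma_j+1/n}{w_j}-1.$$

By (2.2), $\partial F/\partial y=-G$. The algorithm follows approximate solutions of

$$F(y,w)=\gamma\mathbf 1\ \text{ for some }\gamma\in\mathbf R,\qquad Q(y,w)=0,\tag{2.3}$$

while $\mathbf 1^Ty$ increases. The duality gap will be controlled by $(Km+\sum_jw_j)/\mathbf 1^Ty$, and the second equation in (2.3) forces $\sum_jw_j\le m+1$.

## 3. The algorithm

A step $\Delta=(h,\omega)$ moves $(y,w)$ to $(y+h,w+W\omega)$. At $(y,w)$ we use the norms

$$\|\omega\|_w=\Big(\sum_jw_j|\omega_j|^2\Big)^{1/2},\quad\|\omega\|_{w,\infty}=\|\omega\|_w+\|\omega\|_\infty,\quad\|\Delta\|=\|h\|_G+\|\omega\|_{w,\infty},$$

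where $\|h\|_G=\|G^{1/2}h\|_2$. For values of $R$ we use

$$\|(f,r)\|'=\|f\|_{G^{-1}}+\|r\|_{w,\infty},\qquad\rho(f,r)=\min_\gamma\|(f-\gamma\mathbf 1,r)\|'.$$

**DEFINITION 3.1.** A point $(y,w)>0$ is *$\theta$-centered* if $\rho(R(y,w))\le\theta$.

The parameters are

$$K=C_0\ell^4,\quad\theta=c_0\ell^{-5},\quad\delta=\frac{c_1\theta}{\sqrt K},\quad\nu=\frac{c_1\theta^2}{m^2},\quad\Lambda=C_0\log\frac1\nu.\tag{3.1}$$

Here $C_0$ is a sufficiently large absolute constant, after which $c_1$ and then $c_0$ are chosen sufficiently small. The constants $C,c$ in the lemmas do not depend on these choices.

The integrals are computed as follows. For each variable, find an interval $T\subseteq[0,1]$ which contains $\{q\le\Lambda\}$ and on which $q\le\Lambda+2$. To do so, take an implicit uniform grid of spacing at most $1/(B\|u\|_1)$, and locate the least grid value of $u^T\psi$ by binary search. On each side, locate the first grid point whose value exceeds it by more than $\Lambda$, or take the endpoint if there is none. This uses $O(\log(2+B\|u\|_1))$ evaluations of $\psi$.

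Now replace Lebesgue measure in (2.1) by the midpoint rule on $T$ with $\lceil C_0\Lambda^4/\nu\rceil$ equal cells. A tilde marks quantities computed in this way. We write $J$ for the derivative of $R$ with respect to $\Delta$, and $\tilde J$ for that of $\tilde R$ with the nodes held fixed.

**ALGORITHM 3.2.**

*Step 0.* Take a $\theta$-centered point $(y,w)$ and a tolerance $\epsilon>0$.

*Step 1.* If $m(2K+4\Lambda+8)/\mathbf 1^Ty\le\epsilon$, go to Step 3.

*Step 2.* Replace $y$ by $(1+\delta/\sqrt m)y$. At this point choose the nodes, and solve for $\Delta=(h,\omega)$ and $\gamma$ the linear system

$$\tilde R+\tilde J\Delta=(\gamma\mathbf 1,0),\qquad\mathbf 1^Th=0.\tag{3.2}$$

Take the step $\Delta$ and return to Step 1.

*Step 3.* Choose the nodes at $(y,w)$, and solve

$$\tilde Gh+\gamma\mathbf 1=\tilde F,\qquad\mathbf 1^Th=0.\tag{3.3}$$

With $\varphi_j(t)=h^T(\psi_j(t)-\tilde{\mathbb E}\psi_j)/w_j$, output $x_j=\tilde{\mathbb E}[(1-\varphi_j)t]$ for $j=1,\dots,n$.

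## 4. Convergence results

We need a bound on the second derivative of $R$ and a bound on the inverse of $J$. Although the data may be nonsmooth, $R$ is analytic, so the first bound can be obtained from Cauchy's estimates. We begin with one variable.

**LEMMA 4.1.** *The functions in (2.1) extend holomorphically to the points $u+\eta$ with $\eta\in\mathbf C^m$ and $N(\eta)<c/\ell$. With $\chi=D(\eta)+N(\eta)/m$, we have for all $\xi\in\mathbf C^m$*

$$|\xi^T(\bar\psi(u+\eta)-\bar\psi(u))|\le CD(\xi)\chi,\qquad|S(u+\eta)-S(u)|\le C\chi,$$

$$e^{S(u)}|\xi^T(a(u+\eta)-a(u))|\le C\|\xi/u\|_\infty\chi.\tag{4.1}$$

PROOF. Expectations and $L^2$ norms refer to the distribution at $u$. Let $\phi=\eta^T(\psi-\bar\psi)$. By Lemma 2.3, $|\phi|\le CN(\eta)(1+q)$.

On $\{q\le8\ell\}$ we have $|\phi|\le1$, so $|e^{-\phi}-1|\le2|\phi|$. Everywhere we have $|e^{-\phi}-1|\le CN(\eta)e^{q/8}$. Moreover,

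$$\mathbb E[e^{q/4};\,q>8\ell]\le2e^{-2\ell}\le2/m^2.$$

Therefore $\|e^{-\phi}-1\|_{L^2}\le C\chi$.

Since $\chi\le CN(\eta)$ is small, $\mathbb Ee^{-\phi}=1+O(\chi)$ stays near $1$. The function $f=e^{-\phi}/\mathbb Ee^{-\phi}$ then satisfies $\|f-1\|_{L^2}\le C\chi$. The expectation at $u+\eta$ of a function $\varphi$ is $\mathbb E[\varphi f]$, and

$$|\mathbb E[\varphi f]-\mathbb E\varphi|\le C\chi\|\varphi\|_{L^2}.\tag{4.2}$$

Taking $\varphi=\xi^T(\psi-\bar\psi)$ gives the first bound. The second follows from $\mathbb E\phi=0$ and

$$S(u+\eta)=\mathbb E[(q+\phi)f]+\log Z+\log\mathbb Ee^{-\phi}.$$

For (4.1), keep $g$, $s$, $Z$ and $\tau$ as defined at $u$. At both parameter values,

$$Z\,\xi^T(a-g)=\operatorname{Cov}(\xi^Ts,\tau)/\operatorname{Var}\tau.$$

Apply (4.2) to $\tau$, $\tau^2$, $\xi^Ts$ and $\tau\xi^Ts$, using $|\xi^Ts|\le\|\xi/u\|_\infty q$ and Lemma 2.3(b). The denominator stays away from zero, which proves both holomorphy and (4.1). ∎

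Call a point *regular* if $\|Q\|_\infty\le1/2$. At a regular point,

$$\frac1{2n}\le w_j\le4,\qquad e^{-1}\le w_j^\alpha\le2,\qquad\sigma_j\le2w_j,\qquad\sum_jw_j\le4m.$$

Lemma 2.3(d) gives $H\preceq CG$. Also $|h^Tv_j|^2\le\|h\|_H^2\sigma_jw_j^{1+\alpha}$ and $\|h/y\|_2\le\|h\|_H/\sqrt K$. Together with the definition of $G$, these imply

$$N_j(h/w_j)\le C\|h\|_H\le C\|h\|_G,\qquad\sum_jw_jD_j(h/w_j)^2\le\|h\|_G^2.\tag{4.3}$$

Let $b_j=w_j^{-(1+\alpha)/2}H^{-1/2}v_j$. Then $\|b_j\|_2^2=\sigma_j$ and $\sum_jb_jb_j^T\preceq I$. Consequently, for all complex vectors $z_j$ and matrices $X$,

$$\Big\|\sum_jb_jz_j^T\Big\|_F^2\le\sum_j\|z_j\|_2^2,\qquad\big\|(b_j^TXb_j/w_j)_j\big\|_{w,\infty}\le C\|X\|_F,\tag{4.4}$$

where $\|\cdot\|_F$ is the Frobenius norm. For the second inequality, use $|b_j^TXb_j|^2\le\sigma_j\|Xb_j\|_2^2$ and $\sum_j\|Xb_j\|_2^2\le\|X\|_F^2$.

**LEMMA 4.2.** *Let a real step with $\|\Delta\|\le c/\ell$ be taken from a regular point, and let $R^+$ be the new value of $R$. Then the new point is positive, and*

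$$\|R^+-R\|'\le C\|\Delta\|,\qquad\|R^+-R-J\Delta\|'\le C\ell\|\Delta\|^2.$$

*The norms of §3 at the two points agree within a factor $2$.*

PROOF. We prove holomorphy and the first bound for complex $\Delta$. The parameter $u_j$ changes by

$$\eta_j=(h/w_j-\omega_ju_j)/(1+\omega_j).$$

Put $\kappa_j=D_j(h/w_j)+\|h\|_G/m+|\omega_j|$. By (4.3) and Lemma 2.3(d),

$$N_j(\eta_j)\le C\|\Delta\|,\qquad\chi_j\le C\kappa_j,\qquad\|\kappa\|_{w,\infty}\le C\|\Delta\|.$$

Thus Lemma 4.1 applies to every variable. The change in $\xi^T\sum_j\bar\psi_j$ is at most

$$C\sum_jD_j(\xi)\kappa_j\le C\|\xi\|_G\|\kappa\|_w.$$

The change in $KY^{-1}\mathbf 1$ has $G^{-1}$-norm at most $C\sqrt K\|h/y\|_2\le C\|h\|_G$. This proves the bound for $F$.

Define $b_j^+$ using the new $v_j$ and $w_j$ but the old $H$. Then

$$b_j^+=\lambda_j(b_j+d_j),\qquad\lambda_j=e^{S_j^+-S_j}(1+\omega_j)^{-(1+\alpha)/2},\qquad\|d_j\|_2\le C\kappa_j\sqrt{w_j/K}.\tag{4.5}$$

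The last bound follows from (4.1) and $\|\xi/u_j\|_\infty\le w_j\|\xi\|_H/\sqrt K$. Since $\lambda_j=1+O(\kappa_j)$, we get $\|b_j^+-b_j\|_2\le C\kappa_j\sqrt{w_j}$.

Write $H^{-1/2}H^+H^{-1/2}=I+\Gamma$. Then

$$\Gamma=\sum_j\big(b_j^+(b_j^+)^T-b_jb_j^T\big)+\Gamma_0,\qquad\|\Gamma_0\|_F\le C\|h/y\|_2\le\frac{C\|\Delta\|}{\sqrt K},\tag{4.6}$$

where $\Gamma_0$ comes from the term $KY^{-2}$. By (4.4), $\|\Gamma\|_F\le C\|\Delta\|\le1/2$. Hence

$$\sigma_j^+=(b_j^+)^T(I+\Gamma)^{-1}b_j^+=\sigma_j+b_j^T\big((I+\Gamma)^{-1}-I\big)b_j+O(\kappa_jw_j).$$

A second use of (4.4) gives $\|Q^+-Q\|_{w,\infty}\le C\|\Delta\|$.

We have shown that $R^+-R$ is holomorphic and bounded by $C/\ell$ on a ball of radius $c/\ell$. By Cauchy's estimates, its second derivative has norm at most $C\ell$ on the ball of half that radius. This gives the second bound. Since $\partial F/\partial y=-G$, it also gives

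$$\|G^{-1/2}(G^+-G)G^{-1/2}\|_2\le C\ell\|\Delta\|.$$

Positivity and the comparison of norms follow after decreasing $c$. ∎

The next lemma is the heart of the proof. It needs the exact constant $1$ in Lemma 2.3(c).

**LEMMA 4.3.** *Suppose $\|Q\|_\infty\le K^{-1/2}$. Then every real $\Delta=(h,\omega)$ with $\mathbf 1^Th=0$ satisfies $\|\Delta\|\le C\ell^2\rho(J\Delta)$.*

PROOF. Write $J\Delta=(dF,dQ)$ and $\langle\omega,\omega'\rangle=\sum_jw_j\omega_j\omega_j'$. Let

$$p_j=\operatorname{Cov}(q_j,h^T\psi_j)/w_j,\qquad\beta_j=2\operatorname{Var}q_j-1-\alpha.$$

By Lemma 2.3(c) and (4.3),

$$-2\le\beta_j\le1-\alpha,\qquad\|p\|_w\le\|h\|_G,\qquad\|p\|_\infty\le C\|h\|_G.$$

From (2.2) we obtain

$$h^TdF=-\|h\|_G^2+\langle\omega,p\rangle,\qquad\zeta_j:=2\,d\lambda_j=-2p_j+\beta_j\omega_j.\tag{4.7}$$

Let $P_{jk}=(b_j^Tb_k)^2$. Taking first-order terms in (4.5) and (4.6) gives

$$d\sigma_j=\sigma_j\zeta_j-(P\zeta)_j+2b_j^T\dot d_j-b_j^TXb_j.$$

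Here $\|\dot d_j\|_2\le C\kappa_j\sqrt{w_j/K}$, and $X=\sum_k(b_k\dot d_k^T+\dot d_kb_k^T)+d\Gamma_0$. By (4.4), $\|X\|_F\le C\|\Delta\|/\sqrt K$.

The matrix $P$ is positive semidefinite. Its entries are nonnegative, and its $j$th row sum is at most $\sigma_j$. Since $\sigma_j\le(1+K^{-1/2})w_j$, the matrix

$$L=(\operatorname{diag}(\sigma)-P)/(1+K^{-1/2})$$

satisfies $0\preceq L\preceq W$. By (4.4) we also have

$$\|W^{-1}P\zeta\|_{w,\infty}\le C\|\zeta\|_w.\tag{4.8}$$

Put $z=W^{-1}L\zeta$, $r=z-\omega$ and $\varepsilon=\rho(dF,r)$. Because $dQ_j=d\sigma_j/w_j-(1+Q_j)\omega_j$, the preceding bounds give $\|dQ-r\|_{w,\infty}\le C\|\Delta\|/\sqrt K$. Thus

$$\varepsilon\le\rho(J\Delta)+C\|\Delta\|/\sqrt K.\tag{4.9}$$

From $0\preceq L\preceq W$ and $\omega=z-r$ we get

$$\|z\|_w^2\le\langle z,\zeta\rangle\le-2\langle z,p\rangle+(1-\alpha)\|z\|_w^2+2\varepsilon\|z\|_w.$$

From (4.7) and $\mathbf 1^Th=0$ we get

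$$\|h\|_G^2\le\langle z,p\rangle+\varepsilon\|h\|_G.$$

Add half of the first inequality to the second. The terms $\langle z,p\rangle$ cancel, leaving

$$\|h\|_G^2+\frac\alpha2\|z\|_w^2\le\varepsilon\,(\|h\|_G+\|z\|_w).$$

Hence $\|h\|_G$, $\|\omega\|_w$ and $\|\zeta\|_w$ are all at most $C\varepsilon/\alpha$.

It remains to bound $\|\omega\|_\infty$. Let $k_j=\sigma_j/((1+K^{-1/2})w_j)\in[0,1]$. The $j$th equation of $\omega+r=W^{-1}L\zeta$ reads

$$(1-k_j\beta_j)\,\omega_j=-r_j-2k_jp_j-\frac{(P\zeta)_j}{(1+K^{-1/2})w_j}.$$

The coefficient on the left is at least $\alpha$. By (4.8), the right side has modulus at most $C\varepsilon/\alpha$. Therefore $\|\Delta\|\le C\ell^2\varepsilon$. Insert (4.9). Since $K=C_0\ell^4$ with $C_0$ large, its last term can be absorbed on the left. ∎

We next bound the quadrature error.

**LEMMA 4.4.** *At a regular point, $\|\tilde R-R\|'\le\theta^2$, and $\|(\tilde J-J)\Delta\|'\le\theta^2\|\Delta\|$ for all real $\Delta$.*

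PROOF. Fix a variable. Let $\varphi$ be a product of at most three factors, possibly none. Each factor is either $\tau$ or of the form $\xi^T(\psi-\psi(t^*))$ with $N(\xi)\le1$.

By Lemma 2.3, the integral of $|\varphi|e^{-q}$ outside $T$ is at most $CZe^{-\Lambda/4}$. On $T$, each factor has modulus and total variation at most $C\Lambda$. Indeed, the components of $s$ are monotone on either side of $t^*$, so the variation of $\xi^Ts$ is at most $\|\xi/u\|_\infty$ times that of $q$.

Thus $\varphi e^{-q}$ has variation at most $C\Lambda^3$ on $T$, and $T$ has length at most $CZ\Lambda$. The error of the midpoint rule is at most the cell length times the variation. So the rule computes $Z^{-1}\int_0^1\varphi e^{-q}dt$ with error at most $\nu$.

For $N(\xi),N(\eta)\le1$, consider $\xi^T(\bar\psi-\psi(t^*))$ and

$$\xi^Tv=e^{\mathbb Eq}\Big(Z^{-1}\!\int e^{-q}\Big)\frac{\operatorname{Cov}(\xi^T\psi,\tau)}{\operatorname{Var}\tau},$$

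together with their derivatives in the direction $\eta$. For either measure, (2.2) holds and $d\,\mathbb E\varphi=-\operatorname{Cov}(\varphi,\eta^T\psi)$. These quantities are therefore the same smooth functions of the bounded integrals just considered, with denominators bounded away from zero. By homogeneity, the errors in $\xi^T\bar\psi$ and $\xi^Tv$ are at most $C\nu N(\xi)$. The errors in their derivatives are at most $C\nu N(\xi)N(\eta)$.

Now use (4.3) and $\sum_jw_j\le4m$, and let $\|\Delta\|\le1$. The errors in $F$ and $dF$ have $G^{-1}$-norm at most $C\nu m$. With the factor $H^{-1/2}$ held at its exact value, the errors in $b_j$ and $db_j$ are at most $C\nu\sqrt{w_j}$, while these vectors have length at most $C\sqrt{w_j}$. Hence the errors in $I+\Gamma$ and $d\Gamma$ are at most $C\nu m$, and those in $\sigma_j$ and $d\sigma_j$ are at most $C\nu mw_j$. The total error is at most $C\nu m^{3/2}\le\theta^2$. ∎

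We can now describe the effect of one iteration.

**THEOREM 4.5.** *From a $\theta$-centered point, Step 2 is well defined. It produces a $\theta$-centered point and multiplies $\mathbf 1^Ty$ by $1+\delta/\sqrt m$.*

PROOF. By Lemma 2.3(c),

$$\|y\|_G^2=Km+\sum_jw_j\operatorname{Var}q_j\le(K+4)m.$$

The rescaling of $y$ is therefore a step of norm at most $2c_1\theta$. By Lemma 4.2, the rescaled point is $4\theta$-centered. Since $4\theta\le K^{-1/2}$, Lemmas 4.3 and 4.4 apply there. For $\mathbf 1^Th=0$ they give

$$\|\Delta\|\le C\ell^2\big(\rho(\tilde J\Delta)+\theta^2\|\Delta\|\big),$$

and the last term can be absorbed. So the square system (3.2) is nonsingular, and its solution satisfies $\|\Delta\|\le C\ell^2\theta$.

Lemma 4.4 gives $\rho(R+J\Delta)\le2\theta^2$. By Lemma 4.2, the residual at the new point, in its own norm, is at most

$$2\big(2\theta^2+C\ell(\ell^2\theta)^2\big)\le C\ell^5\theta^2\le\theta.$$

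The Newton step leaves $\mathbf 1^Ty$ unchanged. ∎

**PROPOSITION 4.6.** *At any $\theta$-centered point, Step 3 gives $x\in[0,1]^n$ with*

$$\max_i\Psi_i(x)\le\gamma^*+\frac{m(2K+4\Lambda+8)}{\mathbf 1^Ty}.$$

PROOF. By Lemma 4.4, $\tilde G\succeq G/2$. By (3.3), $h^T\tilde Gh=h^T\tilde F\le2\theta\|h\|_G$. Hence $\|h\|_G\le4\theta$, and in particular $|h_i|\le y_i$.

All nodes satisfy $q_j\le\Lambda+2$. Lemma 2.3(d) and (4.3) then give $|\varphi_j|\le C\theta\Lambda\le1$ on the nodes. Since $\tilde{\mathbb E}\varphi_j=0$, multiplication by $1-\varphi_j$ defines a probability distribution on the nodes, with mean $x_j$. Let $\hat\psi_j$ be the mean of $\psi_j$ under it. Equation (3.3) says that

$$\sum_j\hat\psi_{ij}+\frac K{y_i}\Big(1-\frac{h_i}{y_i}\Big)=\gamma\qquad(i=1,\dots,m).$$

By Jensen's inequality, $\Psi_i(x)\le\gamma$ for every $i$. Multiplying the equations by $y_i$ and adding gives

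$$\gamma\,\mathbf 1^Ty\le\sum_j\min_ty^T\psi_j(t)+(\Lambda+2)\sum_jw_j+2Km.$$

The first sum is at most $\gamma^*\mathbf 1^Ty$, as one sees by evaluating at an optimal point. Since $\sum_jw_j\le4m$, the claim follows. ∎

## 5. Initialization

For small multipliers, equal weights are already centered.

**PROPOSITION 5.1.** *Under Assumption 2.2, the point with $w_j=1/n$ and $y=y_0\mathbf 1$, where $y_0=c\theta/(\sqrt m\,nB)$, is $\theta$-centered. From it, Algorithm 3.2 solves $(P)$ to accuracy $\epsilon\le B$ in $O(\sqrt m\,\ell^7\log(2mnB/\epsilon))$ iterations.*

PROOF. We have $G^{-1}\preceq y_0^2I$ and $H^{-1}\preceq y_0^2I$. Thus

$$\|F-(K/y_0)\mathbf 1\|_{G^{-1}}\le y_0\sqrt m\,nB.$$

By Lemma 2.3(d), the entries of $v_j$ have modulus at most $CB$. Hence $0\le Q_j=n\sigma_j\le Cmn^2B^2y_0^2$. Since $\sum_jw_j=1$, the point is $\theta$-centered when $c$ is small.

By Theorem 4.5, after $k$ iterations $\mathbf 1^Ty=my_0(1+\delta/\sqrt m)^k$. Now use Proposition 4.6 and $1/\delta=O(\ell^7)$. ∎

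PROOF OF THEOREM 1.1. Put $\lambda=3nB/\epsilon$. Consider minimizing the maximum of the $m+1$ separable functions

$$\Psi_0,\quad\Psi_0+\lambda\Psi_1,\quad\dots,\quad\Psi_0+\lambda\Psi_m.$$

The optimal value is at most $\Psi^*$. Any $\epsilon$-optimal point satisfies $\Psi_0(x)\le\Psi^*+\epsilon$ and $\lambda\Psi_i(x)\le2nB+\epsilon$, so $\Psi_i(x)\le\epsilon$.

The new univariate functions are bounded by $B'=(1+\lambda)B$. To make them Lipschitz, restrict each variable to $[r,1-r]$, where $r=\epsilon/(8nB')$. By convexity, replacing $x$ by $(1-2r)x+r\mathbf 1$ raises each of the $m+1$ functions by at most $4rnB'=\epsilon/2$. On the smaller interval the univariate functions have Lipschitz constant at most $2B'/r$.

After rescaling to $[0,1]$, Assumption 2.2 holds with a constant $B''$ such that $\log(B''/\epsilon)=O(\log(2nB/\epsilon))$. Apply Proposition 5.1 with tolerance $\epsilon/2$.

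In each iteration, each variable needs $O(m^2\ell^{14})$ quadrature nodes. It needs $O(\log(2mnB/\epsilon))$ further evaluations to find $T$, because $\|u_j\|_1\le2n\mathbf 1^Ty$ and Step 1 bounds $\mathbf 1^Ty$. Forming and solving (3.2) takes polynomially many operations. ∎

A linear equation can be written as two inequalities. Theorem 1.1 therefore applies to the problem of [11] on any box that contains an optimal solution and on which the costs are bounded. As with the initialization in [11, §5], the equations are then satisfied to the prescribed tolerance rather than exactly.

## 6. Remarks

We have not optimized the constants or the power of the logarithm. With linear constraints, our bound improves on $\sqrt n\log(1/\epsilon)$ only when $n$ exceeds $m$ by a polylogarithmic factor. With nonlinear constraints, it improves on $\sqrt{mn}\log(1/\epsilon)$ once $n$ exceeds a power of $\log(8m)$. The system (3.2) is dense, so a direct implementation of an iteration costs more than one in [10] or [11].

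Nonlinear constraints enter the analysis through (4.1). They make the slope vectors $a_j$ move, but the term $KY^{-2}$ reduces the effect of this motion to $O(K^{-1/2})$. A polylogarithmic $K$ therefore suffices, whatever the curvature of the functions.

The proof depends on the variables being scalar. For blocks of dimension $d$, the sharp form of Lemma 2.3(c) is $\operatorname{Var}q\le d$ [8], and the estimate $\beta_j\le1-\alpha$ is lost. We leave open whether the method extends to blocks of bounded dimension.
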